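\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newcommand{\sm}{\mathrm{SM}}
\newcommand{\comp}{\mathrm{COMP}}
\newcommand{\bC}{\mathbf{c}}
\newcommand{\vbC}{\widehat{\mathbf{c}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\rar}{\rightarrow}
\newcommand{\lrar}{\leftrightarrow}
\newcommand{\Rar}{\Rightarrow}
\newcommand{\Lrar}{\Leftrightarrow}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{A Direct Proof of the Completion Theorem\\
for Tight Formulas with Intensional Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The translation of Answer Set Programming Modulo Theories (ASPMT) into
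SMT rests on a theorem of Bartholomew and Lee: over a universe with at
least two elements, the stable models of a tight sentence in Clark
normal form are exactly the models of its completion, even when
functions are intensional. We give a short proof of this theorem from
the definition of a stable model. One direction follows from a single
explicit choice of values for the second-order variables, and the other
from a chain of three implications. The proof has one elementary lemma
and uses no grounding, infinitary formulas, reducts or splitting.
\end{abstract}

\section{Introduction}\label{sec:intro}

Completion \citep{clark78} reads the rules of a program as definitions.
For tight programs, this reading agrees with the stable model semantics
\citep{fages94}. \citet[Theorem~2]{bl13} extended the agreement to
tight first-order sentences in Clark normal form with intensional
functions, assuming that the universe is not a singleton. Their theorem
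is what allows SMT solvers to compute the stable models of tight ASPMT
programs. The conference paper states it without proof; the journal
version, which includes proofs, has it as Theorem~4 \citep{bl19}.

Theorems of this kind are commonly reached through a second
characterization of stable models. One line of work grounds the sentence
into an infinitary formula and reasons about its reduct
\citep{truszczynski12,ly13lloyd}. Another passes through pointwise
stable models, which are tested by changing one atom at a time
\citep{fll11,fl23}. In both cases the intermediate characterization
needs its own definitions and its own proof.

This paper shows that the Bartholomew-Lee theorem needs no such step.
The definition of a stable model attaches four formulas to a rule with
body $G$ and head $H$, related as follows:
\[
\begin{array}{ccc}
  G^* & \longrightarrow & H^*\\
  \big\downarrow & & \big\downarrow\\
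  G & \longrightarrow & H
\end{array}
\]
The bottom arrow is the rule, the top arrow is its counterpart in the
stability condition, and the vertical arrows always hold. To derive the
completion from stability, we choose the second-order variables so that
$H^*$ is equivalent to $G$ in all rules at once. The top arrow then
holds because it is the left arrow. To derive stability from the
completion, we go from $H$ to $H^*$ by way of $G$ and $G^*$, using
tightness to reverse the left arrow.

Section~\ref{sec:review} recalls the definitions.
Section~\ref{sec:proof} states and proves the theorem.
Section~\ref{sec:comparison} compares the argument with earlier ones and
identifies the ideas that it takes from them.

\section{Functional Stable Model Semantics}\label{sec:review}

All definitions in this section are from \citep{bl13}.

\subsection{Review of the Operator SM}

Formulas are built from atomic formulas, which include equalities and
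$\bot$, by means of $\land$, $\lor$, $\rar$, $\forall$ and $\exists$.
Negation $\neg G$ abbreviates $G\rar\bot$. Fix a finite list $\bC$ of
distinct predicate and function constants, called \emph{intensional},
and a matching list $\vbC$ of predicate and function variables. The
formula $G^*$ is given by these clauses:
\begin{itemize}
\item for atomic $G$, $G^*=G'\land G$, where $G'$ is $G$ with $\vbC$
  substituted for $\bC$;
\item $(A\rar B)^*=(A^*\rar B^*)\land(A\rar B)$;
\item $(A\land B)^*=A^*\land B^*$, \ $(A\lor B)^*=A^*\lor B^*$, \
  $(\forall xA)^*=\forall xA^*$, \ $(\exists xA)^*=\exists xA^*$.
\end{itemize}
The \emph{stable models} of a sentence $F$ relative to $\bC$ are the
models of
\[
  \sm[F;\bC]\ =\ F\land\neg\exists\vbC\,
  \bigl(\vbC^{\pred}\le\bC^{\pred}\land\neg(\vbC=\bC)\land F^*\bigr).
\]
Here $\vbC^{\pred}\le\bC^{\pred}$ says that $\widehat p$ is contained in
$p$ for each intensional predicate $p$. It places no condition on
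functions. The formula $\vbC=\bC$ says that each $\widehat c$ is the
same relation or function as $c$.

\subsection{Review: Completion and Tightness}

A sentence $F$ in \emph{Clark normal form} relative to $\bC$, and its
\emph{completion}, have the form
\[
  F=\bigwedge_{c\in\bC}\forall\bz_c\,(G_c\rar H_c),
  \qquad
  \comp[F;\bC]=\bigwedge_{c\in\bC}\forall\bz_c\,(H_c\lrar G_c).
\]
The head $H_c$ is $p(\bx)$ when $c$ is a predicate $p$, and $f(\bx)=y$
when $c$ is a function $f$. The variables of the head are distinct and
make up the list $\bz_c$. The body $G_c$ may be any formula whose free
variables belong to $\bz_c$.

An occurrence in a formula is \emph{strictly positive} if it lies
outside all antecedents of implications. The \emph{t-dependency graph}
of $F$ has the vertex set $\bC$. Each strictly positive occurrence of an
implication $A\rar B$ in $F$ contributes the edges $(c,d)$ such that $c$
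occurs strictly positively in $B$ and $d$ occurs strictly positively in
$A$. \emph{Tightness} on $\bC$ means that this graph has no cycles. In
Clark normal form the strictly positive implications are just the rules
$G_c\rar H_c$, so that $(c,d)$ is an edge exactly when $d$ has a
strictly positive occurrence in $G_c$.

\begin{example}\label{ex:1}
Let $\bC$ be $(f,p)$, and let $F$ be
\[
  \forall xy\,(q(x)\land y=x\rar f(x)=y)\ \land\
  \forall x\,(f(f(x))=x\rar p(x)).
\]
The only edge is $(p,f)$, so $F$ is tight. Its completion holds exactly
when $f$ is the identity and both $p$ and $q$ are true everywhere.
\end{example}

\section{The Theorem on Completion}\label{sec:proof}

\begin{thm}[Bartholomew and Lee]\label{thm:completion}
Let $F$ be a sentence that is in Clark normal form relative to $\bC$ and
tight on $\bC$, and let $I$ be an interpretation whose universe has at
least two elements. Then
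\[
  I\models\sm[F;\bC]\quad\text{iff}\quad I\models\comp[F;\bC].
\]
\end{thm}

\subsection{A Direct Proof}\label{ssec:proof}

Given $I$ and values for $\vbC$, we write $A\Rar B$ if $A\rar B$ is true
for all values of the object variables, and $A\Lrar B$ if this holds in
both directions. We call an intensional constant $c$ \emph{unchanged} if
the value of $\widehat c$ is $c^I$.

\begin{lemma}\label{lem:star}
For any interpretation, any values of $\vbC$, and any first-order
formula $G$,
\begin{itemize}
\item[(a)] $G^*\Rar G$;
\item[(b)] $G\Rar G^*$, provided that every intensional constant with a
  strictly positive occurrence in $G$ is unchanged.
\end{itemize}
\end{lemma}

\begin{proof}
We prove both parts by induction on $G$. The operations $\land$, $\lor$,
$\forall$, $\exists$ commute with ${}^*$ and preserve $\Rar$, and their
operands inherit the proviso in (b). These cases therefore follow from
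the induction hypothesis.

If $G$ is atomic or an implication, then (a) holds because $G$ is a
conjunct of $G^*$. Now assume the proviso in (b). If $G$ is atomic, all
its intensional constants are unchanged, so $G'\Lrar G$. If $G$ is
$A\rar B$, then $B$ inherits the proviso, so $A^*\Rar A$ and $B\Rar B^*$
by the induction hypothesis, and hence $(A\rar B)\Rar(A^*\rar B^*)$. In
either case $G\Rar G^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Both sides entail $I\models F$, so we may assume that $G_c\Rar H_c$ for
all $c$. The second conjunct of each $(G_c\rar H_c)^*$ is then true.
Thus $I$ is stable iff every choice of values for $\vbC$ such that
\begin{equation}\label{eq:test}
  \vbC^{\pred}\le\bC^{\pred}
  \qquad\text{and}\qquad
  G_c^*\Rar H_c^*\ \text{ for all }c\in\bC
\end{equation}
leaves all intensional constants unchanged.

\medskip\noindent\emph{From left to right.}
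Evaluate the bodies in $I$. For each intensional predicate $p$, let
$\widehat p$ be the relation defined by $G_p$; it is contained in $p^I$
because $G_p\Rar H_p$. For each intensional function $f$, let
\[
  \widehat f(\bxi)=
  \begin{cases}
    f^I(\bxi) & \text{if $G_f$ holds at $(\bxi,f^I(\bxi))$},\\
    \text{an element other than $f^I(\bxi)$} & \text{otherwise}.
  \end{cases}
\]
(Fix two distinct elements, and take the first that differs from
$f^I(\bxi)$.) The formula $H_c^*$ is $\widehat p(\bx)\land p(\bx)$ or
$\widehat f(\bx)=y\land f(\bx)=y$, so for every $c$ these values give
\[
  H_c^*\ \Lrar\ G_c\land H_c\ \Lrar\ G_c .
\]
Since $G_c^*\Rar G_c$ by Lemma~\ref{lem:star}(a),
condition~\eqref{eq:test} holds. By stability all constants are
unchanged. Therefore $H_c\Lrar H_c^*\Lrar G_c$ for every $c$, which is
the completion.

\medskip\noindent\emph{From right to left.}
Take any values of $\vbC$ satisfying~\eqref{eq:test}. We show that every
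$c$ is unchanged, by induction along the t-dependency graph, which is
finite and acyclic. By the induction hypothesis, the intensional
constants that occur strictly positively in $G_c$ are unchanged. The
completion, Lemma~\ref{lem:star}(b) and~\eqref{eq:test} give, in this
order,
\[
  H_c\ \Rar\ G_c\ \Rar\ G_c^*\ \Rar\ H_c^* .
\]
So $c^I$ is contained in $\widehat c$, where a function is identified
with its graph. The inclusion is an equality: for a predicate because
$\vbC^{\pred}\le\bC^{\pred}$, and for a function because both sides are
graphs of total functions on the same domain.
\end{proof}

\noindent\textbf{Example~\ref{ex:1} continued}\ \
{\slshape
Let $I$ have the universe $\{0,1\}$, with $q^I=\{0\}$, $p^I=\{0,1\}$ and
$f^I$ the identity. It satisfies $F$ but not the completion. The first
half of the proof produces $\widehat p=\{0,1\}$ and
$\widehat f(0)=\widehat f(1)=0$. These values satisfy~\eqref{eq:test}
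and change $f$, so $I$ is not stable. The change also makes $G_p^*$
false at $1$, where $G_p$ is true. This requires no adjustment of
$\widehat p$, since a false body cannot violate~\eqref{eq:test}.
}

\subsection{Sorts and Background Theories}

Tightness was used only from right to left. The size of the universe was
used only from left to right, to choose $\widehat f(\bxi)$. The same
proof therefore applies to a many-sorted signature, with the variables
of each head ranging over the argument and value sorts of its constant,
provided that the value sort of every intensional function has at least
two elements. This condition cannot be dropped. If the value sort of an
object constant $f$ is a singleton, then the interpretation is a stable
model of $\forall y(\bot\rar f=y)$ relative to $f$, but the completion
is false.

In ASPMT, the constants $\bC$ lie outside the background signature, and
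$I\models_{bg}A$ means that $I\cup J\models A$ for some background
interpretation $J$ over the same universe. Let $F$ be tight and in Clark
normal form, and let $I$ satisfy the condition on value sorts. Applying
the theorem to each $I\cup J$ shows that $I\models_{bg}\sm[F;\bC]$ iff
$I\models_{bg}\comp[F;\bC]$.

\section{Comparison with Other Proofs}\label{sec:comparison}

\subsection{Completion with Intensional Functions}

The closest earlier work is the proof of the same theorem by
\citet{bl19}. We describe it from memory and have not rechecked its
details. It first passes to the characterization of SM by infinitary
ground formulas and reducts \citep[Theorem~1]{bl13}. To establish
stability, it picks a constant that is minimal in the dependency graph
among those on which two interpretations disagree, and applies a lemma
on strictly positive occurrences to the reduct. For the converse, it
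supposes that the completion fails at some tuple, alters the
interpretation there, and verifies the reduct. Predicates and functions
are treated as separate cases.

Our proof uses tightness in the same way, following the idea of
\citet{fages94}. It is simpler in three respects.
\begin{itemize}
\item The reduct characterization is not needed. This removes object
  names, infinitary formulas, grounding and reducts, together with the
  proof that they capture SM. Lemma~\ref{lem:star} is the only induction
  on formulas.
\item Stability is applied once, to values that make $H_c^*$ equivalent
  to $G_c$ for all $c$. There is no failing instance to select and no
  need to check it apart from the other rule instances. The verification
  of $F^*$ is just Lemma~\ref{lem:star}(a).
\item Predicates and functions go through the same implications. They
  are distinguished only in the definition of $\vbC$ and in the last
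  sentence of the proof.
\end{itemize}

Lemma~\ref{lem:star}(a) is known: it appears, under the assumption
$\vbC^{\pred}\le\bC^{\pred}\land\neg(\vbC=\bC)$, as Lemma~1 of
\citet{bl19}, and it extends a lemma of \citet{fll11}. A related
completion theorem for functions in causal logic is due to
\citet{ly13functional}.

\subsection{Completion with Intensional Predicates Only}

For first-order sentences without intensional functions, the theorem was
proved by \citet[Theorem~11]{fll11} under a more restrictive notion of
tightness. \citet{ly13lloyd} use infinitary formulas to prove a version
for programs that are tight relative to a set of assumptions.
\citet{fl23} work with the same graph as here, for possibly infinite
propositional theories. They obtain the stability of supported models
from two lemmas on reducts and a theorem on pointwise stable models. The
last two papers cover cases that Theorem~\ref{thm:completion} does not,
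but they do not allow intensional functions.

Lemma~\ref{lem:star}(b) is a first-order counterpart of the first lemma
of \citet{fl23}, which they attribute to \citet{ly13lloyd}. We need no
counterpart of their second lemma or of their theorem on pointwise
stability. Substituting rule bodies for predicate variables is a
familiar device in circumscription; compare the derivation of completion
from circumscription by \citet{reiter82}. Our choice of $\widehat f$
carries this device over to total functions. A body need not define a
function, but in a model of $F$ with at least two elements it always
defines the intersection of the graph of $f$ with the graph of some
function, and such an intersection is what $H_f^*$ expresses.

\section{Conclusion}

We proved the Bartholomew-Lee completion theorem under its original
assumptions: Clark normal form, tightness, and a universe with at least
two elements. Bodies may contain arbitrary quantifiers, nested
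implications and nested intensional functions. The proof relies only on
the definition of SM and on two facts about it: $G^*$ always implies
$G$, and the converse holds when the strictly positive intensional
constants of $G$ are unchanged.

\end{document}
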